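# One Term per Vertex: A Direct Translation of Rewriting Induction to Cyclic Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones, Ong and Ramsay showed that every derivation by rewriting induction translates into their cyclic proof system CycleQ. We give a simpler, self-contained proof. The cyclic proof is built in one pass from the final set of induction hypotheses, each vertex receives one term, and global correctness follows from one inequality at the back edges. We assume a finite program whose pattern matching is exhaustive whatever its function arguments, a reduction order closed under contexts, and expansion at basic subterms only. The original leaves these conventions implicit, and we show that none can simply be dropped. Confluence and left-linearity are not needed.

## 1 Introduction

Proofs about recursive programs usually need induction, and a prover that must fix its induction scheme at the outset often lacks the information to choose well. Two families of methods postpone the choice. *Rewriting induction* [10] lets a conjecture act as a rewrite rule in its own proof, and relies on a reduction order to exclude vicious circles. *Cyclic proof* [3] lets a derivation be a finite graph, and asks afterwards that every infinite path carry an infinite descent.

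Jones, Ong and Ramsay connected the two by showing that their four-rule cyclic calculus subsumes rewriting induction [6, Theorem 4.3]. This paper gives a simpler proof of that theorem.

### 1.1 Translating Step by Step

The original proof is an induction on the derivation, with a nested induction on rewrite sequences. Each step extends a partial proof and re-establishes the global condition.

The delicate step is expansion, which turns an open hypothesis into a justified vertex and so creates new cycles. These cycles need traces along finite paths of the earlier partial proof, whereas the induction hypothesis speaks only of suffixes of infinite paths. The step also needs a tree of case splits leading to the expanded equations, whose existence is asserted but not proved.

### 1.2 Translating All at Once

We keep just one fact about the derivation: all its equations are joinable using the program and the *final* set of hypotheses. We split each added hypothesis into cases, take one program step in each case, and rewrite the two sides until they meet. The *rank* of a vertex is the current instance of the hypothesis's left-hand side, and it is held fixed during the rewriting.

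For example, take the rules $\mathtt{add}\ \mathtt Z\ y\to y$ and $\mathtt{add}\ (\mathtt S\ x)\ y\to\mathtt S\ (\mathtt{add}\ x\ y)$, and the hypothesis $\mathtt{add}\ x\ \mathtt Z\to x$.

| Vertex | Equation | Rule and premises | Rank |
|---|---|---|---|
| 0 | $\mathtt{add}\ x\ \mathtt Z\doteq x$ | (Case) 1, 3 | $\mathtt{add}\ x\ \mathtt Z$ |
| 1 | $\mathtt{add}\ \mathtt Z\ \mathtt Z\doteq\mathtt Z$ | (Reduce) 2 | $\mathtt{add}\ \mathtt Z\ \mathtt Z$ |
| 2 | $\mathtt Z\doteq\mathtt Z$ | (Refl) | $\mathtt{add}\ \mathtt Z\ \mathtt Z$ |
| 3 | $\mathtt{add}\ (\mathtt S\ y)\ \mathtt Z\doteq\mathtt S\ y$ | (Reduce) 4 | $\mathtt{add}\ (\mathtt S\ y)\ \mathtt Z$ |
| 4 | $\mathtt S\ (\mathtt{add}\ y\ \mathtt Z)\doteq\mathtt S\ y$ | (Subst) 0, 5 | $\mathtt{add}\ (\mathtt S\ y)\ \mathtt Z$ |
| 5 | $\mathtt S\ y\doteq\mathtt S\ y$ | (Refl) | $\mathtt{add}\ (\mathtt S\ y)\ \mathtt Z$ |

Only the back edge from 4 to 0 needs a comparison. The instance $\mathtt{add}\ y\ \mathtt Z$ of the rank of 0 is a subterm of a proper reduct of the rank of 4. The general proof is the same calculation.

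**Contributions.**

- We prove the translation theorem without extending partial proofs or analysing their cycles. The proof includes the existence of the case trees, and it allows either side of an equation to be simplified.
- We show that one term per vertex supplies all the traces of the translated proof.
- We state the conventions under which these results hold: a finite program, a context-closed order, completeness independent of function arguments, and expansion at basic subterms. Read literally without them, the theorem fails.

**Outline.** Section 2 fixes notation and assumptions, and Section 3 recalls the cyclic calculus. Section 4 proves the theorem. Section 5 explains why the assumptions are needed, and Section 6 discusses earlier work.

## 2 Preliminaries

We use the setting of [6]. Types are simple types over finitely many datatypes. The finitely many function symbols are divided into **constructors**, whose arguments are all of datatype, and **defined symbols**. Terms are built from variables and symbols by application, and are always well typed. We write $M\unlhd N$ if $N=C[M]$ for a one-hole context $C$, and $M\lhd N$ if also $M\ne N$. Substitutions act on the right, so $M\theta\tau=(M\theta)\tau$.

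The **program** $R$ is a set of rules $f\ L_1\cdots L_n\to L'$ between terms of the same datatype, where $f$ is defined and the $L_i$ contain no defined symbols. Rules may overlap, and left-hand sides may repeat variables. A **redex** is an instance of a left-hand side of $R$.

A **constructor term** is a term of datatype built from constructors and variables of datatype. A **value** is a closed constructor term. A datatype, or a variable of that type, is **empty** if the type has no values. A term $f\ M_1\cdots M_n$ of datatype is **basic** if $f$ is defined and each $M_i$ of datatype is a constructor term. Its arguments of function type are unrestricted, so $\mathtt{map}\ \mathtt{id}\ xs$ is basic.

*Remark 2.1 (Assumptions).*

- **(A1)** $R$ is finite.
- **(A2)** $<$ is a reduction order in the usual sense: a well-founded strict order closed under substitutions and contexts. Every rule $M\to N$ of $R$ is **decreasing**, meaning $N<M$.
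- **(A3)** $R$ is **complete**: every basic term whose datatype arguments are values is a redex.
- **(A4)** The expansion rule of Section 4 is applied only at basic subterms.

Closure under contexts is missing from the definition in [6], but is used in the proof of Lemma 4.1 there. Condition (A4) is the side condition of Aoto's expansion rule [1], which [6] follows.

Completeness in [6] asks that every closed term of datatype with a defined head be reducible. For first-order programs this is equivalent to (A3). For higher-order programs it implies (A3) whenever each function argument type has a closed term and left-hand sides bind function arguments to variables that occur only once. To see this, replace the function arguments by closed normal forms; the rule that then applies also matches the original term.

A decreasing rule $M\to N$ introduces no variables. Otherwise, substituting $F\ M$ for the new variable, with $F$ a fresh variable, would give $M>C[M]>C[C[M]]>\cdots$ for some context $C$.

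The **decreasing order** $\prec$ is the transitive closure of ${<}\cup{\lhd}$, and $\preceq$ is its reflexive closure. The following fact is standard.

**Lemma 2.1.** *Under (A2), $\prec$ is well-founded and closed under substitutions.*

*Proof.* Both $<$ and $\lhd$ are closed under substitutions. An infinite descending sequence of $>$- and $\rhd$-steps has infinitely many $>$-steps, since $\rhd$ reduces size. Put each of its terms back into all the contexts discarded before it. The $\rhd$-steps become equalities and the $>$-steps remain $>$-steps, contradicting well-foundedness. ∎

## 3 Cyclic Proofs

An **equation** $\Gamma\vdash M\doteq N$ is an unordered pair of terms of the same datatype in a type environment $\Gamma$. The calculus of [6] has four rules.

$$
(\textsf{Refl})\ \frac{}{\Gamma\vdash M\doteq M}
\qquad
(\textsf{Reduce})\ \frac{\Gamma\vdash M'\doteq N'}{\Gamma\vdash M\doteq N}\quad(M\to_R^*M',\ N\to_R^*N')
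$$

$$
(\textsf{Subst})\ \frac{\Delta\vdash M\doteq N\qquad\Gamma\vdash C[N\theta]\doteq P}{\Gamma\vdash C[M\theta]\doteq P}
$$

$$
(\textsf{Case})\ \frac{\Gamma,\bar x\vdash M[k\,\bar x/x]\doteq N[k\,\bar x/x]\quad\text{for each constructor }k\text{ of }d}{\Gamma,\,x:d\vdash M\doteq N}
$$

In (Case), the variables $\bar x$ are fresh. In (Subst), $\theta$ maps the variables of $\Delta$ to terms over $\Gamma$. Its first premise is the **lemma** and its second is the **continuation**.

**Definition 3.1.** A **partial preproof** is a finite graph whose vertices $V\uplus H'$ are labelled by equations. Each vertex of $V$ is the conclusion of a rule instance and has an edge to a vertex for each premise. The vertices of $H'$, called **hypotheses**, have no outgoing edges.

**Definition 3.2.** A **trace** along a path $(v_i)$ is a sequence of terms $T_i$, each over the environment of $v_i$, such that:

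- $T_{i+1}\preceq T_i[k\,\bar x/x]$ on the edge to the $k$-premise of (Case) on $x$;
- $T_{i+1}\theta\preceq T_i$ on the edge to the lemma of (Subst) with substitution $\theta$;
- $T_{i+1}\preceq T_i$ on every other edge.

A strict inequality is a **progress point**. A partial preproof is a **partial proof** if every infinite path has a suffix carrying a trace with infinitely many progress points. It is a **proof** if, in addition, $H'$ is empty.

**Theorem 3.1 (Soundness).** *Assume (A2) and (A3). If $\Gamma\vdash M\doteq N$ labels a vertex of a proof, then $M\alpha\leftrightarrow_R^*N\alpha$ for every substitution $\alpha$ of closed terms for the variables of $\Gamma$.*

For confluent $R$, this is validity in the sense of [6]. The translation does not depend on this theorem. We use it only in Section 5 and prove it in Appendix A.

## 4 Rewriting Induction

Rewriting induction works on pairs $(E,H)$, where $E$ is a finite set of oriented equations $M=N$ and $H$ is a finite set of decreasing rules. The left-hand sides of $H$ may have any shape.

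**Definition 4.1.** For a basic term $B$, and with the rules of $R$ renamed apart from the equation, let

$$
\textsf{Expand}_C(C[B]=N):=\{\,(C[L'])\theta=N\theta\ \mid\ L\to L'\in R,\ \theta=\textsf{mgu}(B,L)\,\}.
$$

The judgement $\vdash(E,H)$ is generated by the following rules.

$$
(\textsf{End})\ \frac{}{\vdash(\emptyset,H)}
\qquad
(\textsf{Delete})\ \frac{\vdash(E,H)}{\vdash(E\cup\{M=M\},H)}
\qquad
(\textsf{Swap})\ \frac{\vdash(E\cup\{N=M\},H)}{\vdash(E\cup\{M=N\},H)}
$$

$$
(\textsf{Simplify})\ \frac{\vdash(E\cup\{M'=N\},H)}{\vdash(E\cup\{M=N\},H)}\quad(M\to_{R\cup H}^*M')
$$

$$
(\textsf{Expand})\ \frac{\vdash(E\cup\textsf{Expand}_C(M=N),\ H\cup\{M\to N\})}{\vdash(E\cup\{M=N\},H)}\quad(N<M)
$$

The system of [6] is the one without (Swap). Adding that rule only strengthens the theorem.

### 4.1 Joining and Splitting

Fix a derivation of $\vdash(E,H)$, and let $K$ be the set of rules at its (End) step. Every rule of $K$ is decreasing, and $K$ contains every hypothesis set in the derivation. Write $P\downarrow Q$ if $P$ and $Q$ have a common reduct under $\to^*_{R\cup K}$. This relation is symmetric and closed under substitutions.

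**Lemma 4.1 (Joining).** *Every equation $M=N$ occurring in the derivation satisfies $M\downarrow N$.*

*Proof.* Use induction, starting from (End), which has no equations. An equation in the conclusion of a step either occurs in the premise, is trivial, is the reverse of an equation of the premise, rewrites to one by $R\cup K$, or is itself a rule of $K$. In each case it is joinable. ∎

To **split** a datatype variable $x$ of a term $U$ is to give $U$ the children $U[k\,\bar x/x]$, one for each constructor $k$ of that type, with $\bar x$ fresh. A **case tree** for $B$ is a finite tree grown from $B$ by splitting. Each node has the form $B\sigma$, where $\sigma$ is the composite of the splits leading to it.

**Lemma 4.2 (Splitting).** *Under (A1) and (A3), every basic term has a case tree in which each leaf is a redex or contains an empty variable.*

*Proof.* Regard terms as binary application trees, and let $h$ bound the depth of all left-hand sides of $R$. Any node with an empty variable is left as a leaf, and we disregard it below.

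Split all datatype variables, and repeat this for $h+1$ rounds. Each round moves these variables deeper, so they now occur only at depth greater than $h$. Then split variables whose datatype has finitely many values until none remain. This terminates, because each new variable also has finitely many values, of smaller maximum size.

Let $U$ be a leaf. Replace its datatype variables by values, one at a time, keeping the images of distinct subterms of $U$ distinct. This is possible because each such variable $x$ has infinitely many values, while for $P\ne Q$ at most one value $A$ gives $P[A/x]=Q[A/x]$. Indeed, at an outermost position where the labels of $P$ and $Q$ differ, one subterm must be $x$ and the other must be $A$.

Call the resulting substitution $\alpha$. By (A3), $U\alpha$ is an instance of a left-hand side $L$. The terms $U$ and $U\alpha$ agree down to depth $h$, so $U$ agrees with $L$ at every non-variable position of $L$. At two occurrences of the same variable of $L$, the subterms of $U$ have equal images under $\alpha$, and so are equal. Hence $U$ is an instance of $L$. ∎

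For left-linear programs, the first $h+1$ rounds and an arbitrary choice of values already suffice.

### 4.2 Translation to Cyclic Proof

**Theorem 4.3 (Translation).** *Assume (A1)–(A4). If $\vdash(E,H)$, then there is a partial proof in which every equation of $E$ labels a vertex of $V$, and $H'$ consists of one vertex $M\doteq N$ for each rule $M\to N$ of $H$. In particular, it is a proof when $H=\emptyset$. Moreover, all the required traces can be read from a single assignment of one term to each vertex.*

Thus $H$ is exactly the set of $\preceq$-decreasing orientations of the hypotheses, as in the statement of [6].

*Proof.* For each rule $M\to N$ of $K$, create a vertex $M\doteq N$ whose environment consists of the variables of $M$. Call it the **root** of the rule. The roots of the rules of $H$ form $H'$.

**Chains.** If $P\downarrow Q$, a vertex $P\doteq Q$ can be justified by a finite **chain** of new vertices that rewrites both sides to a common reduct. An $R$-step is an instance of (Reduce). A $K$-step is an instance of (Subst), whose lemma is the root of the rule used and whose continuation is the next vertex. The chain ends with (Refl). By Lemma 4.1, we can give each equation of $E$ a new vertex and a chain.

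**Roots.** Each rule $M\to N$ of $K\setminus H$ was introduced by expanding some $M=C[B]$. Starting at its root, apply (Case) along the case tree for $B$ from Lemma 4.2, using variables fresh for the whole equation. This produces vertices $M\sigma\doteq N\sigma$. Leaves with an empty variable are treated in the last paragraph.

At any other leaf, $B\sigma=L\rho$ for some rule $L\to L'$ of $R$, renamed apart from $M$. Then $\sigma\cup\rho$ unifies $B$ and $L$, so it factors as $\theta\tau$ with $\theta=\textsf{mgu}(B,L)$. The equation $(C[L'])\theta=N\theta$ occurs in the derivation, so it and its instance under $\tau$ are joinable by Lemma 4.1. With $P:=(C[L'])\theta\tau$, we therefore have

$$
M\sigma\to_R P\qquad\text{and}\qquad P\downarrow N\sigma.\tag{1}
$$

Justify the leaf by (Reduce) with a new premise $P\doteq N\sigma$, and justify that premise by a chain.

**Ranks.** Give each root $M\doteq N$ the rank $M$, and each case-tree vertex $M\sigma\doteq N\sigma$ the rank $M\sigma$. Every vertex in the chain attached to a leaf inherits the rank of that leaf. The ranks on the chains for $E$ are arbitrary.

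Outside the chains for $E$, every edge other than a lemma edge meets Definition 3.2 with equality. Consider a lemma edge leaving a chain of rank $M\sigma$. It rewrites a subterm $M'\eta$ of one side $S$ of an equation, and leads to a root of rank $M'$. The term $S$ is obtained from $P$ or $N\sigma$ by decreasing rules. Also $P<M\sigma$ by (1), and $N\sigma<M\sigma$ since $N<M$. Hence

$$
M'\eta\ \unlhd\ S\ <\ M\sigma,\tag{2}
$$

so this edge is a progress point.

Removing the lemma edges leaves a finite forest, so every infinite path takes infinitely many of them. After the first, it stays outside the chains for $E$. From there on, its ranks form a trace with infinitely many progress points.

**Empty datatypes.** If there are empty datatypes, the construction needs one addition. For each empty $d$ and each datatype $d'$, add a root $z:d,\ a:d',\ b:d'\vdash a\doteq b$ of rank $z$. Justify it by (Case) on $z$, and give the $k$-premise the rank $k\,\bar x$. Some variable of $\bar x$ is empty, as otherwise $d$ would have a value.

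Every vertex $P\doteq Q$ that is still unjustified now has a rank properly containing an empty variable $z'$. Justify it by (Subst), using the new root of the appropriate types, the substitution $[z'/z,\,P/a,\,Q/b]$, and a continuation $Q\doteq Q$ of the same rank, closed by (Refl). The lemma edge progresses because $z'$ is a proper subterm of the rank. The other new edges meet Definition 3.2 with equality, so the argument about infinite paths is unchanged. ∎

*Remark 4.1 (Leaves and expansions).* The leaves need not correspond exactly to the equations produced by (Expand). Suppose the left-hand sides are $\mathtt{or}\ \mathtt{True}\ y$, $\mathtt{or}\ x\ \mathtt{True}$ and $\mathtt{or}\ \mathtt{False}\ \mathtt{False}$. Any case tree for $\mathtt{or}\ x\ y$ whose leaves are redexes has a leaf $\mathtt{or}\ \mathtt{False}\ \mathtt{True}$ or $\mathtt{or}\ \mathtt{True}\ \mathtt{False}$, and neither is itself a left-hand side. The original argument passes over this mismatch. Here it needs no separate treatment, because joinability is closed under substitutions.

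## 5 The Role of the Assumptions

Conditions (A1), (A3) and (A4) enter the translation only through the existence of the case tree, which the original proof also requires. We now show that each of the four conditions cannot simply be omitted.

In Examples 5.1–5.3, $N<M$ means that $N$ is shorter than $M$ and no variable occurs more often in $N$ than in $M$. Each of these programs is confluent, terminating and complete in the literal sense of [6]. Each has an equation that is derivable with $H=\emptyset$ but has no cyclic proof.

**Example 5.1 (Without A1).** Take the rules $\mathtt f\ (\mathtt S^n\,\mathtt Z)\to\mathtt Z$ for all $n\ge0$. The equation $\mathtt f\ x=\mathtt Z$ expands to $\{\mathtt Z=\mathtt Z\}$ and so is derivable. A cyclic proof would use finitely many rules. It would remain a proof if an unused rule with $n\ge1$ were changed to return $\mathtt S\ \mathtt Z$, contradicting Theorem 3.1.

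**Example 5.2 (Without A4).** Take the two usual rules for $\mathtt{not}$. Expanding $\mathtt{not}\ (\mathtt{not}\ x)=\mathtt{True}$ at its whole left-hand side gives the empty set. The equation is therefore derivable. It is false, so by Theorem 3.1 it has no proof.

**Example 5.3 (Without A3).** Let the only symbols be $\mathtt{True}$, $\mathtt{False}$ and $\mathtt f:(\mathtt{Bool}\to\mathtt{Bool})\to\mathtt{Bool}$, with no rules. No closed term has type $\mathtt{Bool}\to\mathtt{Bool}$, so the program is vacuously complete in the sense of [6]. The equation $\mathtt f\ g=\mathtt{True}$ expands to the empty set. A cyclic proof of it would remain a proof after adding $\mathtt{not}$, its two rules, and $\mathtt f\ g\to\mathtt{False}$. This again contradicts Theorem 3.1.

**Example 5.4 (Without closure under contexts).** Take the constructors $\mathtt Z$ and $\mathtt S$, no defined symbols, and the order whose only comparison is $\mathtt S\ \mathtt Z<\mathtt Z$. It is well-founded and closed under substitutions. However, $\mathtt Z\prec\mathtt S\ \mathtt Z\prec\mathtt Z$, so the relation used to define traces is not an order.

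## 6 Related Work and Conclusion

The translation theorem and the cyclic calculus are due to Jones, Ong and Ramsay [6]. So are the simulation of hypothesis steps by (Subst), the simulation of expansion by (Case) and (Reduce), and the idea of starting a trace at the expanded left-hand side. Theirs is the only earlier proof of this theorem that we know, although we have not consulted Jones's thesis [5]. Zhang and Nishida [13] study a related translation whose target is a sequent calculus with inductive predicates.

The descent in (2) is the one behind Reddy's method [10]. Passing to the final set of hypotheses, and obtaining one program step followed by a join as in (1), comes from soundness proofs based on the abstract principle of Koike and Toyama [8], as developed by Aoto [1, 2]. Those proofs apply this property to ground terms. We apply it at the finitely many leaves of a case tree, where it yields a finite proof graph. Lemma 4.2 combines the classical depth bound for test sets [7] with a treatment of repeated variables in the spirit of Lassez and Marriott [9].

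Attaching an induction measure to a goal is also an established idea. It appears in Wirth's weights [12] and in the bounding terms of Hagens and Kop [4], and our ranks play the same part. Stratulat [11] treats implicit induction as an instance of a cycle-based induction method.

Our contribution is to combine these ideas so that the translation needs no induction over partial proofs. Under (A1)–(A4), a rewriting induction derivation yields a forest with back edges, whose global correctness is checked by one term comparison per back edge. We make no claim about efficiency, since the uniform case trees of Lemma 4.2 can be much larger than necessary.

## References

1. T. Aoto. Dealing with non-orientable equations in rewriting induction. *RTA*, 2006.
2. T. Aoto. Soundness of rewriting induction based on an abstract principle. *Information and Media Technologies* 3(2), 225–235, 2008.
3. J. Brotherston. Cyclic proofs for first-order logic with inductive definitions. *TABLEAUX*, 2005.
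4. K. Hagens and C. Kop. Bounded rewriting induction for LCSTRSs. arXiv:2601.02803, 2026.
5. E. Jones. *Lightweight Approaches to the Verification of Functional Programs*. PhD thesis, University of Bristol, 2023.
6. E. Jones, C.-H. L. Ong and S. Ramsay. CycleQ: an efficient basis for cyclic equational reasoning. *PLDI*, 2022. Long version: arXiv:2111.12553.
7. J.-P. Jouannaud and E. Kounalis. Automatic proofs by induction in theories without constructors. *Information and Computation* 82(1), 1989.
8. H. Koike and Y. Toyama. Inductionless induction and rewriting induction (in Japanese). *Computer Software* 17(6), 2000.
9. J.-L. Lassez and K. Marriott. Explicit representation of terms defined by counter examples. *Journal of Automated Reasoning* 3(3), 1987.
10. U. S. Reddy. Term rewriting induction. *CADE*, 1990.
11. S. Stratulat. A unified view of induction reasoning for first-order logic. *Turing-100*, 2012.
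12. C.-P. Wirth. Descente infinie + deduction. *Logic Journal of the IGPL* 12(1), 2004.
13. S. Zhang and N. Nishida. On transforming rewriting-induction proofs for logical-connective-free sequents into cyclic proofs. *WPTE*, 2022.

## A Proofs for Section 3

*Proof of Theorem 3.1.* This is the usual infinite descent. First, a closed normal form of datatype is a value: by induction its datatype arguments are values, so by (A3) its head is a constructor. Since $R$ terminates by (A2), every closed term of datatype reduces to a value.

Say that $\alpha$ *refutes* $M\doteq N$ if $M\alpha\not\leftrightarrow_R^*N\alpha$. No substitution refutes an instance of (Refl). If $\alpha$ refutes the conclusion of another rule, then some $\beta$ refutes one of its premises:

- For (Reduce), take $\beta=\alpha$.
- For (Subst), either $\beta=\theta\alpha$ refutes the lemma or $\beta=\alpha$ refutes the continuation.
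- For (Case) on $x$, reduce $x\alpha$ to a value $k\,\bar A$. Let $\beta$ send $\bar x$ to $\bar A$ and agree with $\alpha$ on the remaining variables. Then $T\alpha\to_R^*T[k\,\bar x/x]\beta$ for every term $T$ over the conclusion's environment, so $\beta$ refutes the $k$-premise.

A refuted vertex thus starts an infinite path with refuting substitutions $\alpha_i$. Take an infinitely progressing trace $(T_i)$ on a suffix. The order $\prec$ is closed under substitutions and $R$-steps decrease it. Hence $T_{i+1}\alpha_{i+1}\preceq T_i\alpha_i$ in each of the three cases, strictly so at progress points. This contradicts Lemma 2.1. ∎

*Remark A.1.* We do not cite [6, Theorem 3.4] here, because it is stated for every well-founded order closed under substitutions, and it fails in that generality. Take the usual rules for $\mathtt{isZero}$, the rule $\mathtt g\ x\to\mathtt S\ x$, and the order consisting of all comparisons $\mathtt g\ M<\mathtt S\ M$.

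Apply (Case) to the false equation $\mathtt{isZero}\ x\doteq\mathtt{True}$. The zero branch and the lemma $\mathtt S\ z\doteq\mathtt g\ z$ both close by (Reduce) and (Refl). That lemma turns the successor branch into $\mathtt{isZero}\ (\mathtt g\ y)\doteq\mathtt{True}$, which closes by (Subst), with the original equation as lemma, and (Refl). The only cycle carries the trace $x,\ \mathtt S\ y,\ \mathtt g\ y,\ x,\dots$, which progresses in this order. The order $\prec$ avoids the problem because evaluation decreases it.
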